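# Cooperative model predictive control without agreement: sharp limits for linear plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cooperative model predictive control may be stopped before convergence, but when messages can be lost the controllers cannot agree on where they stopped. We determine what this costs for linear plants with quadratic objectives and uncoupled convex input constraints. Call a protocol *safe* if, whatever messages are lost, the selected inputs are feasible and no costlier than the warm start, and a controller that hears nothing keeps its warm start. For every plant with two subsystems, the best safe protocol leaves, in the worst case over states and warm starts, exactly the fraction $\cos^2\min\{p\psi,\pi/2\}$ of the optimality gap after $p$ loss-free rounds. Here $\psi$ is the angle between the controllers' input spaces in the metric of the cost. Centralized control can therefore be implemented safely in $\lceil\pi/(2\psi)\rceil$ rounds and no fewer, even with a central agent, unlimited computation and unlimited message size. For any number of subsystems the same law holds up to an additive $O(\log(\pi/\psi))$ rounds.

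The protocols attaining these bounds use all-to-all messages and plantwide computation. We also show that an accelerated iteration with local subproblems and neighbor messages is safe, and that for two subsystems it is optimal up to a factor logarithmic in the accuracy. With coupled constraints, some nonoptimal warm starts cannot be improved by any safe protocol, whereas strictly feasible ones can be driven toward the optimum.

*Keywords:* Distributed control; Cooperative control; Model predictive control; Message loss; Fundamental limitations

## 1. Introduction

A large plant is usually operated by several model predictive controllers, each responsible for its own actuators. In the cooperative model predictive control (MPC) of Stewart et al. [1], these controllers minimize a common objective by exchanging input trajectories. With uncoupled constraints, the iterates are feasible, their cost does not increase, and they converge to the centralized solution. Suboptimal MPC theory [2] then gives stability after any number of iterations, with no coordinator and no bound on the interactions. Strong interactions do slow the iteration, however, and [1, Remark 3] raises the possibility of other methods with the same guarantees.

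It may seem that a central agent removes the difficulty by computing the optimum and sending it out. But one controller may receive its new trajectory while another does not. In a strongly interacting plant the optimal moves are large and nearly cancel, so executing some of them can be far worse than executing none. Acknowledgments do not solve this problem, because they can be lost too [3,4]. The same issue arises whenever an iteration is interrupted, since the controllers need not hold the same iterate.

We therefore ask how quickly *any* architecture can approach centralized performance if it must keep the feasibility and cost guarantees of cooperative MPC under message loss. The answer depends on a single angle $\psi$ of the plant. Write the optimality gap as $\cos^2a$ times the gap of the warm start. For two subsystems, a suitable protocol advances $a$ by $\psi$ in each round, and in the worst case no protocol advances it by more than $p\psi$ in $p$ rounds. The iteration of [1] needs on the order of $\psi^{-2}$ rounds to halve the gap. The true requirement is $\lceil\pi/(4\psi)\rceil$, and an iteration without a coordinator meets it within a constant factor.

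Other work on distributed MPC establishes stability when the plantwide problem is solved by distributed optimization [5,6]. Pierer von Esch et al. [7] allow asynchronous iterations, assuming bounded delays and sufficiently many iterations. Grüne et al. [8] keep the predictions of a remote controller consistent with its actuator under dropouts. Lower bounds for distributed optimization, such as those of Scaman et al. [9], restrict the nodes to black-box oracles. Our lower bound holds even if every node learns the whole problem in the first round.

The closest ideas come from distributed computing. Varghese and Lynch [10] use levels of knowledge to show that randomized coordinated attack with $p$ rounds fails with probability of order $1/p$. The counters used below are those of Awerbuch's synchronizer [11]. Hong et al. [12] reroute network traffic through intermediate configurations that tolerate partial execution; see also the survey [13]. Our reduction in Lemma 6 adapts these ideas. The contribution of this paper is the solution of the resulting problem for constrained quadratic control.

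Section 2 formulates the problem. Section 3 solves it exactly for two subsystems, and Section 4 treats any finite number. Section 5 gives the accelerated iteration, and Section 6 considers coupled constraints. A distillation example closes the paper.

**Notation.** The symbol $'$ is the transpose, $|\cdot|$ is the Euclidean norm, and $|d|_H^2=d'Hd$. For a vector with one block per controller, $P_S$ keeps the blocks in the set $S$ and zeros the others. For $\theta\ge0$, let $\cos_+\theta=\cos\min\{\theta,\pi/2\}$. Constants implied by $O(\cdot)$ are absolute.

## 2. Suboptimal control over an unreliable network

### 2.1. Definitions

#### 2.1.1. Model, objective and constraints

The plant has $M\ge2$ subsystems, state $x=(x_1,\dots,x_M)$, input $u=(u_1,\dots,u_M)$ and dynamics $x^+=Ax+Bu$. Controller $i$ measures $x_i$ and selects the trajectory $\mathbf u_i=(u_i(0),\dots,u_i(N-1))$. The objective is
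$$V(x,\mathbf u)=\sum_{k=0}^{N-1}\ell(x(k),u(k))+\tfrac12x(N)'P_fx(N),\qquad \ell(x,u)=\tfrac12(x'Qx+u'Ru),$$
in which $Q,P_f\ge0$ and $R>0$. The feasible set is
$$\mathcal U(x)=\prod_i\mathcal U_i(x),\qquad \mathcal U_i(x)=\{\mathbf u_i\in\mathbb U_i^N: F_i\mathbf u_i=\bar F_ix\},$$
in which $\mathbb U_i$ is compact and convex with the origin in its interior. The equations represent the terminal constraint on unstable modes in [1] and are absent for stable plants. We assume $\ker F_i\ne\{0\}$.

Within one sample we suppress $x$ and eliminate the equations block by block. Gradients and quadratic forms thus refer to the space $\prod_i\ker F_i$. Let $H>0$ be the Hessian of $V$ on this space and $\mathbf u^\star$ the centralized optimum. The *gap* of $\mathbf u\in\mathcal U$ is
$$\Gamma(\mathbf u)=V(\mathbf u)-V(\mathbf u^\star)=\sum_i\nabla_iV(\mathbf u^\star)'(\mathbf u_i-\mathbf u_i^\star)+\tfrac12|\mathbf u-\mathbf u^\star|_H^2. \tag{2.1}$$
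Each term of the sum is nonnegative, because $\mathcal U$ is a product.

#### 2.1.2. Interaction angle

**Definition 1** (*Interaction angle*)**.** The angle $\psi\in(0,\pi/2]$ is given by
$$\cos\psi=\max\frac{|d'H\hat d|}{|d|_H|\hat d|_H},$$
the maximum being over nonzero $d,\hat d$ supported on disjoint sets of controllers. We write $\sigma=\sin\psi$.

The angle does not depend on $x$ or on the sets $\mathbb U_i$. Expanding $|P_Sd+P_{S^c}d|_H^2$ and completing the square gives
$$|P_Sd|_H\le|d|_H/\sigma\quad\text{for all }S\text{ and }d. \tag{2.2}$$

#### 2.1.3. Protocols

At the start of a sample, controller $i$ holds $x_i$ and its block $\tilde{\mathbf u}_i$ of a feasible warm start. The network may contain additional nodes, such as a central agent. All nodes know the model and have unlimited computing power.

A *protocol* runs for $p$ rounds. In each round, every node may send every other node an arbitrary function of its data and of the messages received in earlier rounds. Any messages may be lost without notice to the sender; acknowledgments are ordinary messages. After round $p$, controller $i$ selects $\mathbf u_i$.

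**Definition 2** (*Safe protocol*)**.** Let $\lambda\ge1$. A protocol is *$\lambda$-safe* if, for all data $(x,\tilde{\mathbf u})$ and all patterns of loss,

(a) $\mathbf u$ is feasible and $\Gamma(\mathbf u)\le\lambda\Gamma(\tilde{\mathbf u})$;

(b) a controller that receives no message selects $\tilde{\mathbf u}_i$.

It is *safe* if this holds with $\lambda=1$. Let $\varrho_\lambda(p)$ be the infimum of the numbers $\varrho$ such that some $\lambda$-safe $p$-round protocol achieves $\Gamma(\mathbf u)\le\varrho\,\Gamma(\tilde{\mathbf u})$ for all data when no message is lost.

### 2.2. Stability

Safety is the descent condition of suboptimal MPC, imposed on the trajectories actually selected. The next warm start is formed locally as $\tilde{\mathbf u}_i^+=(u_i(1),\dots,u_i(N-1),0)$. The following assumption is used only for stability statements.

**Assumption 3.** $Q>0$. If $\mathbf u\in\mathcal U(x)$, then $\tilde{\mathbf u}^+\in\mathcal U(x^+)$ and $V(x^+,\tilde{\mathbf u}^+)\le V(x,\mathbf u)-\ell(x,u(0))$.

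The terminal penalty and terminal constraint of [1] provide the last two properties.

**Lemma 4** (*Stability under arbitrary loss*)**.** *Let Assumption 3 hold and let $\tilde{\mathbf u}(0)$ be feasible. Under any safe protocol and any losses, the constraints are satisfied, the closed-loop cost is at most $V(x(0),\tilde{\mathbf u}(0))$, and $x(t)\to0$. If also $V(\tilde{\mathbf u})-V(\mathbf u)\ge\eta|\mathbf u-\tilde{\mathbf u}|^2$ always holds for some $\eta>0$, then $|x(t)|\le K\gamma^t|(x(0),\tilde{\mathbf u}(0))|$, with $K$ and $\gamma<1$ independent of the losses.*

The proof is in the Appendix.

### 2.3. Safe steps

**Definition 5** (*Safe step*)**.** The *mixtures* of $\mathbf u$ and $\mathbf v$ are the trajectories $\mathbf u+P_S(\mathbf v-\mathbf u)$. The step from $\mathbf u$ to $\mathbf v$ is *safe at level $E$* if every mixture is feasible and has gap at most $E$. For $E>0$, the *phase* of a trajectory with gap at most $E$ is the angle $a\in[0,\pi/2]$ with $\Gamma=E\cos^2a$.

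**Lemma 6** (*Protocols and steps*)**.** *A map from data to trajectories is the loss-free output of a $\lambda$-safe $p$-round protocol if and only if, for all data, its value is the last term of a sequence $\tilde{\mathbf u}=\mathbf v^0,\dots,\mathbf v^p$ whose steps are safe at level $\lambda\Gamma(\tilde{\mathbf u})$.*

**Proof.** Given a protocol, let $\mathbf v^k$ be its output when all messages of the first $k$ rounds arrive and no others do. Then $\mathbf v^0=\tilde{\mathbf u}$, and $\mathbf v^p$ is the loss-free output. Now deliver the first $k$ rounds, then those messages of round $k+1$ addressed to controllers in $S$, and nothing else. A controller in $S$ cannot distinguish this run from the one defining $\mathbf v^{k+1}$. A controller outside $S$ cannot distinguish it from the one defining $\mathbf v^k$. The output is therefore the mixture associated with $S$, so the step is safe.

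Conversely, give each controller a counter $k_i$, initially zero. In every round it broadcasts its data and counter. At the end of the round it adds one to $k_i$ if it has by then received a counter value of at least $k_i$ from every other controller. Finally it selects $\mathbf v_i^{k_i}$. It can compute this block, since it knows all the data once $k_i\ge1$. Counters never differ by more than one, so the output is a mixture of consecutive terms. Without loss, all counters reach $p$. □

**Remark 1.** Randomization does not help, even if the cost bound is required only in expectation for each loss pattern. Average the sequence $\mathbf v^k$ over the random seed and use convexity.

**Remark 2.** The iteration of [1] moves block $i$ the fraction $w_i$ of the way to its best response, with $\sum_iw_i=1$. Each mixture is a convex combination of the current iterate and the unilateral optima, so this iteration is safe when run with counters.

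## 3. Two subsystems

The next two lemmas hold for any $M$. For $M=2$ they match exactly.

### 3.1. Lower bound

Take a set $S$ of controllers that, with its complement, attains the maximum in Definition 1, and put $c=\cos\psi$. Choose coordinates within the two groups so that
$$H=\begin{bmatrix}I&-Z\\-Z'&I\end{bmatrix}.$$
The largest singular value of $Z$ is $c$. Choose unit vectors with $Ze_2=ce_1$ and $Z'e_1=ce_2$, and let $d^\circ=(e_1,ce_2)$.

**Lemma 7** (*Speed limit*)**.** *Let $\nabla V(\mathbf u^\star)=0$, and let $\tilde{\mathbf u}-\mathbf u^\star$ be a positive multiple of $d^\circ$. Put $\alpha=\arccos\lambda^{-1/2}$. The loss-free output of every $\lambda$-safe $p$-round protocol satisfies*
$$\Gamma(\mathbf u)\ge\lambda\cos_+^2(\alpha+p\psi)\,\Gamma(\tilde{\mathbf u}).$$

Every plant has such data: take $x=0$ and a small multiple of $d^\circ$ as the warm start.

**Proof.** We may assume $\alpha+p\psi<\pi/2$. Let $t_1(\mathbf u),t_2(\mathbf u)$ be the components of $\mathbf u-\mathbf u^\star$ along $(e_1,0)$ and $(0,e_2)$, scaled by a common factor so that $t(\tilde{\mathbf u})=(\cos\alpha,c\cos\alpha)$. The span of these two vectors is invariant under $H$. Hence, for $\{i,j\}=\{1,2\}$,
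$$\frac{\Gamma(\mathbf u)}{\lambda\Gamma(\tilde{\mathbf u})}\ \ge\ \frac{t_1^2+t_2^2-2ct_1t_2}{\sigma^2}=t_i^2+\frac{(t_j-ct_i)^2}{\sigma^2}. \tag{3.1}$$

Let $\mathbf v^k$ be the sequence of Lemma 6. We claim that for each $k\le p$ some $i$ has $t_i(\mathbf v^k)\ge\cos(\alpha+k\psi)$. This holds for $k=0$. Suppose it holds for $k<p$. By (3.1), $t_i(\mathbf v^k)\le1$, so $t_i(\mathbf v^k)=\cos a$ with $0\le a\le\alpha+k\psi$. Apply (3.1) to the mixture taking group $i$ from $\mathbf v^k$ and group $j$ from $\mathbf v^{k+1}$. Its left side is at most one, so
$$t_j(\mathbf v^{k+1})\ge\cos\psi\cos a-\sin\psi\sin a\ge\cos(\alpha+(k+1)\psi).$$
This proves the claim. Applying (3.1) to $\mathbf v^p$ finishes the proof. □

### 3.2. An optimal step

Let $D>0$ be block diagonal, and let $\varphi\in(0,\pi/2]$ satisfy
$$(1-\cos\varphi)D\le H\le(1+\cos\varphi)D. \tag{3.2}$$
Given a feasible $\mathbf u$ with $\Gamma(\mathbf u)\le E$, define for $\zeta\in[0,1]$
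$$T_\zeta=(1-\zeta)D^{-1}+\zeta H^{-1},\qquad \mathbf v(\zeta)=\arg\min_{\mathbf v\in\mathcal U}\ \nabla V(\mathbf u)'(\mathbf v-\mathbf u)+\tfrac12|\mathbf v-\mathbf u|^2_{T_\zeta^{-1}}. \tag{3.3}$$
This family runs from a parallel local update at $\zeta=0$ to the centralized solution at $\zeta=1$. Put
$$e(\zeta)=(T_\zeta H)^{-1}(\mathbf u-\mathbf v(\zeta)),\qquad m(\zeta)=\tfrac12\zeta^2\cot^2\!\varphi\,|e(\zeta)|_H^2,\qquad \Omega=E-\Gamma(\mathbf u).$$
If $m(1)\le\Omega$, choose $\zeta=1$. Otherwise choose $\zeta\in[0,1)$ with $m(\zeta)=\Omega$, which is possible because $m$ is continuous and $m(0)=0$.

**Lemma 8** (*Phase advance*)**.** *The step from $\mathbf u$ to $\mathbf v=\mathbf v(\zeta)$ is safe at level $E$. If $\mathbf u$ has phase $a$, then $\Gamma(\mathbf v)\le E\cos_+^2(a+\varphi)$.*

**Proof.** Change coordinates in each block so that $D=I$. Then $C=I-H$ has norm at most $\cos\varphi$. By the optimality condition for (3.3), the vector $\nu=He-\nabla V(\mathbf u)$ satisfies
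$$\nu_i'(\mathbf z_i-\mathbf v_i)\le0\quad\text{for all }i\text{ and all }\mathbf z_i\in\mathcal U_i. \tag{3.4}$$
Define $W(\mathbf z)=V(\mathbf z)+\nu'(\mathbf z-\mathbf v)$. Then $W\le V$ on $\mathcal U$, with equality at $\mathbf v$, and $\nabla W(\mathbf u)=He$. Writing $W_0$ for the unconstrained minimum of $W$, we have
$$W(\mathbf z)=W_0+\tfrac12|\mathbf z-\mathbf u+e|_H^2,\qquad f:=\mathbf v-\mathbf u+e=(1-\zeta)Ce. \tag{3.5}$$

We first prove safety. A mixture $\mathbf z=\mathbf u+P_S(\mathbf v-\mathbf u)$ is feasible and satisfies
$$\mathbf z-\mathbf u+e=\tfrac12(e+f)+\tfrac12J(e-f),$$
in which $J=I-2P_S$ is orthogonal. For scalars $y,w$ and $0<h<2$, the Cauchy–Schwarz inequality gives $h(y+w)^2\le2hy^2/(2-h)+2w^2$. Summing over an eigenbasis of $H$,
$$|\mathbf z-\mathbf u+e|_H^2\le\tfrac12(e+f)'H(2I-H)^{-1}(e+f)+\tfrac12|e-f|^2 .$$
The right side does not depend on $S$, and as a quadratic form in $e$ it is diagonal in the same basis. On an eigenvector of $C$ with eigenvalue $\gamma$, its ratio to $|e|_H^2$ is
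$$\frac{(1+\gamma-\zeta\gamma)^2}{2(1+\gamma)}+\frac{(1-\gamma+\zeta\gamma)^2}{2(1-\gamma)}=1+\frac{\zeta^2\gamma^2}{1-\gamma^2}\le1+\zeta^2\cot^2\varphi .$$
Thus $W(\mathbf z)-W(\mathbf u)\le m(\zeta)\le\Omega$. By (3.4), $\nu'(\mathbf z-\mathbf u)\ge0$. Hence $V(\mathbf z)-V(\mathbf u)\le\Omega$, which is safety.

Next we bound $\Gamma(\mathbf v)$. If $\zeta=1$, it is zero. Otherwise let $G=\frac12|e|_H^2$ and $b=V(\mathbf u^\star)-W_0$. Since $W\le V$ on $\mathcal U$, we have $b\ge0$ and $G\le\Gamma(\mathbf u)+b$. Define
$$\chi(s)=\max\{\cos\varphi\sqrt s-\sin\varphi\sqrt\Omega,\ 0\}^2 .$$
This function is nondecreasing and has slope at most $\cos^2\varphi\le1$. The equation $m(\zeta)=\Omega$ gives $\chi(G)=(1-\zeta)^2G\cos^2\varphi$. By (3.5),
$$\Gamma(\mathbf v)=\tfrac12|f|_H^2-b\le\chi(G)-b\le\chi(\Gamma(\mathbf u)+b)-b\le\chi(\Gamma(\mathbf u)).$$
Substituting $\Gamma(\mathbf u)=E\cos^2a$ and $\Omega=E\sin^2a$ completes the proof. □

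### 3.3. The exact law

**Theorem 9** (*Exact performance limit*)**.** *For every plant of Section 2.1 with $M=2$, every $p\ge1$ and every $\lambda\ge1$,*
$$\varrho_\lambda(p)=\lambda\cos_+^2\!\big(\arccos\lambda^{-1/2}+p\psi\big),$$
*and the infimum is attained. In particular, $\varrho_1(p)=\cos_+^2(p\psi)$.*

**Proof.** Lemma 7 gives the lower bound. For $M=2$, the block diagonal part of $H$ satisfies (3.2) with $\varphi=\psi$. If $\Gamma(\tilde{\mathbf u})=0$, keep the warm start. Otherwise it has phase $\arccos\lambda^{-1/2}$ at level $E=\lambda\Gamma(\tilde{\mathbf u})$. Apply Lemma 8 $p$ times, and then Lemma 6. □

**Corollary 10.** *For $M=2$, a safe protocol whose loss-free output is always $\mathbf u^\star$ exists if and only if $p\ge\pi/(2\psi)$. For smaller $p$, a $\lambda$-safe one exists if and only if $\lambda\ge1/\sin^2(p\psi)$.*

The limit is not an artifact of warm starts or of Definition 2(b). On some plants it follows from a requirement on the closed-loop cost alone.

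**Proposition 11** (*Closed-loop limit*)**.** *For each $\psi\in(0,\pi/2)$ there is a stable two-subsystem plant with interaction angle $\psi$ and the following property. Consider any causal control system with $p$ rounds per sample whose infinite-horizon cost $\mathcal J$ never exceeds the zero-input cost $\mathcal J_0$, for any initial state and losses. Then from some initial state with optimal cost $\mathcal J^\star<\mathcal J_0$, its loss-free run satisfies*
$$\mathcal J-\mathcal J^\star\ge\cos_+^2(p\psi)\,(\mathcal J_0-\mathcal J^\star).$$

The proof is in the Appendix.

**Remark 3.** The lower bounds use one outage that begins at an arbitrary time and lasts to the end of the sample. They need not apply if such outages are excluded, or if losses are independent and a small probability of violation is accepted.

## 4. $M$ subsystems

For $M>2$, we cannot rely on finding a matrix $D$ that satisfies (3.2) with $\varphi=\psi$. We use Lemma 8 only for the first step and work from (2.2) afterward.

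**Lemma 12** (*First step*)**.** *From any feasible $\mathbf u$ with $\Gamma(\mathbf u)=E>0$ there is a step, safe at level $E$, to a trajectory with gap at most $(1-\sigma^4/16)E$.*

**Proof.** By (2.2), each involution $J=P_S-P_{S^c}$ satisfies $(\sigma/2)|d|_H\le|Jd|_H\le(2/\sigma)|d|_H$. The average of $JHJ$ over all $S$ is the block diagonal part $D_0$ of $H$. Thus $(\sigma^2/4)D_0\le H\le(4/\sigma^2)D_0$. A multiple of $D_0$ satisfies (3.2) with $\cos\varphi=(\kappa-1)/(\kappa+1)$ and $\kappa=16/\sigma^4$. Since $\sin^2\varphi\ge1/\kappa$, Lemma 8 gives the result. □

**Lemma 13** (*Later steps*)**.** *Let a feasible $\mathbf u$ have phase $a$ at level $E$. Either the step to $\mathbf u^\star$ is safe, or each of the following is achieved by a safe step to some phase $\hat a$:*

(a) $\cos^2\hat a\le\cos^2a-\sigma\sin2a+3\sigma^2$;

(b) $\sin^2\hat a\ge\sin^2a+\sigma\cos a\,\min\{\sin a,\sigma\cos a\}$;

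(c) $1-\cos\hat a\ge(1+\sigma)(1-\cos a)$.

**Proof.** Scale $V$ so that $2E=1$. Put $r=\cos a$, $\tau=\sin a$ and $d=\mathbf u-\mathbf u^\star$. By (2.1), $|d|_H\le r$. If $\delta_i=t_id_i$ with all $t_i\in[0,1]$, then $\mathbf u-\delta$ is feasible, and (2.1) gives
$$2\Gamma(\mathbf u-\delta)\le r^2-|d|_H^2+|d-\delta|_H^2. \tag{4.1}$$
If $|d|_H\le\sigma\tau$, then (4.1) and (2.2) show that every mixture of $\mathbf u$ and $\mathbf u^\star$ has $2\Gamma\le r^2+\tau^2=1$. Assume therefore that $|d|_H>\sigma\tau$.

Let $f=\sigma d/|d|_H$. Then $|f|_H=\sigma$ and $|P_Sf|_H\le1$ for all $S$. By convexity, multiplying the blocks of $f$ by numbers in $[0,X]$ gives a vector of $H$-norm at most $X$. Let $g_i=\nabla_iV(\mathbf u)'f_i$ and $n=\sum_{g_i<0}|g_i|$. Since $\nabla V(\mathbf u)'d=(r^2+|d|_H^2)/2\ge r|d|_H$, we have $\sum_ig_i\ge\sigma r$.

We move toward the optimum, but hold back the controllers whose own move is uphill. For $0\le Y\le X\le\tau$, set
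$$\delta_i=Xf_i\ \text{ if }g_i\ge0,\qquad \delta_i=(X-Y)f_i\ \text{ if }g_i<0 .$$
All mixtures $\mathbf u-P_S\delta$ are feasible because $\sigma X<|d|_H$. Expanding the quadratic $V$ gives
$$2\Gamma(\mathbf u-P_S\delta)\le r^2+2(X-Y)n+X^2, \tag{4.2}$$
$$2\Gamma(\mathbf u-\delta)\le r^2-2\sigma rX-2Yn+|\delta|_H^2. \tag{4.3}$$

For (a), take $Y=\min\{n,\tau/2\}$ and $X=\tau-Y$. Either $X+n=\tau$ or $X=Y$, and in both cases (4.2) is at most one. With $n\ge Y$ and $|\delta|_H\le\sigma\tau+Y$, the bound (4.3) is at most
$$r^2-2\sigma r\tau+\sigma^2\tau^2+2\sigma(r+\tau)Y-Y^2\le r^2-2\sigma r\tau+3\sigma^2 .$$

For (b), take $X=Y=\min\{\tau,\sigma r\}$. Safety follows from (4.2). Since $|\delta|_H\le X$, the bound (4.3) is at most $r^2-\sigma rX$.

For (c), take $X=1-r\le\tau$ and $Y=0$. By (4.1), every mixture has $2\Gamma\le(r+X)^2=1$. The bound (4.3) equals $(r-\sigma X)^2$, and $r>\sigma X$. □

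**Theorem 14** (*Any number of subsystems*)**.** *There is an absolute constant $C_0$ such that, for every plant of Section 2.1 and $p_0=C_0\log(\pi/\psi)$,*
$$\varrho_1(p)\ge\cos_+^2(p\psi)\quad(p\ge1),\qquad \varrho_1(p)\le\cos_+^2\big((p-p_0)\psi\big)\quad(p\ge p_0).$$
*The least number of rounds in which centralized MPC can be implemented safely lies between $\lceil\pi/(2\psi)\rceil$ and $\lceil\pi/(2\psi)+p_0\rceil$.*

**Proof.** The lower bound is Lemma 7. For the upper bound, we construct a sequence for Lemma 6 at level $E=\Gamma(\tilde{\mathbf u})>0$, stepping to $\mathbf u^\star$ as soon as that is safe. After the step of Lemma 12, $\sin^2a\ge\sigma^4/16$.

If $\sigma>1/32$, then $1-\cos a$ is now bounded below by an absolute constant. Repeating step (c) reaches $\mathbf u^\star$ in $O(1)$ steps. Let $\sigma\le1/32$. We proceed in three stages.

First, while $\sin a<8\sigma$, use (b). Each step multiplies $\sin^2a$ by at least $1+1/70$, so there are $O(\log(1/\sigma))$ such steps.

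Next, while $\cos a\ge8\sigma$, use (a). Here $\sin2a\ge8\sigma$, so the number $b=\sigma-4\sigma^2/\sin2a$ lies in $[\sigma/2,\sigma]$, and $a+b<\pi/2$. Moreover,
$$\cos^2a-\cos^2(a+b)\le b\sin2a+b^2\le\sigma\sin2a-3\sigma^2 .$$
The phase therefore increases by at least $b$. The phases $a_k$ from which these steps start are $\sigma/2$-separated points of $[8\sigma,\pi/2-8\sigma]$. Since $\sin2a\ge\min\{a,\pi/2-a\}$, a harmonic sum gives $\sum_k1/\sin2a_k=O(\sigma^{-1}\log(1/\sigma))$. Relative to an advance of $\psi$ per step, the total shortfall in this stage is at most
$$\sum_k\Big(\psi-\sigma+\frac{4\sigma^2}{\sin2a_k}\Big)=O\big(\sigma\log(1/\sigma)\big),$$
because there are $O(1/\sigma)$ terms and $\psi-\sigma=O(\sigma^3)$.

Finally, once $\cos a<8\sigma$, use (c). Each step lowers $\cos a$ by at least $3\sigma/4$, so $\mathbf u^\star$ is reached within 11 steps.

The phase never decreases, and its accumulated shortfall before reaching $\pi/2$ is $O(\psi\log(\pi/\psi))$. After $p$ steps it is thus at least $\min\{(p-p_0)\psi,\pi/2\}$. □

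The number of subsystems and the horizon enter Theorem 14 only through $\psi$, and the sets $\mathbb U_i$ do not enter at all. The angle is therefore a criterion for comparing partitions of a plant. For stable plants it can be read from the frequency response.

**Proposition 15.** *Let $A$ be stable, let $A'P_fA-P_f=-Q$, and impose no terminal constraint. Let $\psi(\omega)$ be the angle of Definition 1, over complex vectors, for the Hermitian matrix*
$$\Phi(\omega)=R+B'(e^{-j\omega}I-A')^{-1}Q(e^{j\omega}I-A)^{-1}B .$$
*Then $\psi\ge\min_\omega\psi(\omega)$ for every $N$, and $\psi$ tends to this minimum as $N\to\infty$.*

The proof is in the Appendix.

## 5. An accelerated cooperative iteration

The preceding protocols solve plantwide problems. We now use only local subproblems and messages between neighbors.

Write $V=\sum_hV_h$, in which $V_h$ is a convex quadratic function of the trajectories of the controllers in a group $I_h$. Controllers that share a group are *neighbors*. We assume that $\mathcal U_i$ and $\nabla_iV$ involve only the states of $i$ and its neighbors. Choose $D_{hi}\ge0$ with $\nabla^2V_h\le\operatorname{diag}(D_{hi})_{i\in I_h}$; for example, take $D_{hi}=|I_h|\nabla^2_{ii}V_h$. Let $D_i=\sum_hD_{hi}$ and $D=\operatorname{diag}(D_i)$, and choose $\kappa$ with $D/\kappa\le H\le D$.

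With $\beta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $\mathbf v^{-1}=\mathbf v^0=\tilde{\mathbf u}$, consider Nesterov's accelerated iteration
$$\Delta^k=\mathbf v^k-\mathbf v^{k-1},\qquad \mathbf y^k=\mathbf v^k+\beta\Delta^k, \tag{5.1a}$$
$$\mathbf v_i^{k+1}=\arg\min_{\mathbf z_i\in\mathcal U_i}\ \nabla_iV(\mathbf y^k)'\mathbf z_i+\tfrac12|\mathbf z_i-\mathbf y_i^k|_{D_i}^2 . \tag{5.1b}$$
In each round, a controller sends its state and iterates to its neighbors. It performs its next iteration if it has the required $\mathbf y_j^k$ from all of them, and otherwise waits. At the deadline it selects its latest iterate $\mathbf u_i=\mathbf v_i^{k_i}$. The counters of neighbors differ by at most one, but those of distant controllers may differ widely.

**Theorem 16** (*Acceleration is safe*)**.** *For every pattern of loss, $\mathbf u$ is feasible and*
$$V(\mathbf u)\le V(\tilde{\mathbf u})-\frac{1-\beta^2}{2}\sum_i\sum_{k=1}^{k_i}|\Delta_i^k|_{D_i}^2. \tag{5.2}$$
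*Without loss, $\Gamma(\mathbf u)\le2(1-\kappa^{-1/2})^p\,\Gamma(\tilde{\mathbf u})$. Under Assumption 3 and for any fixed $p$, the exponential bound of Lemma 4 holds.*

For equal counters, (5.2) is a known energy inequality [14]. The point here is that it survives unequal termination.

**Proof.** Each block is feasible, so $\mathbf u$ is feasible. Convexity and the bound on $\nabla^2V_h$ give, for any $\mathbf z$,
$$V_h(\mathbf z)-V_h(\mathbf v^k)\le\sum_{i\in I_h}\Big[\nabla_iV_h(\mathbf y^k)'(\mathbf z_i-\mathbf v_i^k)+\tfrac12|\mathbf z_i-\mathbf y_i^k|_{D_{hi}}^2\Big].$$
Let $q$ be the least counter in $I_h$, so that all counters in $I_h$ equal $q$ or $q+1$. Use the inequality with $\mathbf z=\mathbf v^{k+1}$ for $k<q$, and with $\mathbf z=\mathbf u$ for $k=q$. In the latter case, a controller with $k_i=q$ contributes $\frac12\beta^2|\Delta_i^{k_i}|^2_{D_{hi}}$. Add the corresponding nonnegative term for the other controllers in $I_h$ as well. Summing over $k$ and $h$ yields
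$$V(\mathbf u)-V(\tilde{\mathbf u})\le\sum_i\Big\{\sum_{k=0}^{k_i-1}\Big[\nabla_iV(\mathbf y^k)'\Delta_i^{k+1}+\tfrac12|\Delta_i^{k+1}-\beta\Delta_i^k|_{D_i}^2\Big]+\tfrac12\beta^2|\Delta_i^{k_i}|_{D_i}^2\Big\}.$$
Optimality in (5.1b), tested at $\mathbf v_i^k$, gives $\nabla_iV(\mathbf y^k)'\Delta_i^{k+1}\le-(\Delta_i^{k+1}-\beta\Delta_i^k)'D_i\Delta_i^{k+1}$. Each square bracket is therefore at most $\frac12\beta^2|\Delta_i^k|_{D_i}^2-\frac12|\Delta_i^{k+1}|_{D_i}^2$. Since $\Delta^0=0$, we obtain (5.2).

Without loss, the standard estimate [15, Theorem 10.42] in the norm $|\cdot|_D$ reads
$$\Gamma(\mathbf v^p)\le(1-\kappa^{-1/2})^p\big(\Gamma(\tilde{\mathbf u})+|\tilde{\mathbf u}-\mathbf u^\star|_D^2/(2\kappa)\big).$$
The last term is at most $\Gamma(\tilde{\mathbf u})$ by (2.1). Finally, the double sum in (5.2) is at least $|\mathbf u-\tilde{\mathbf u}|_D^2/p$, so Lemma 4 applies. □

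**Remark 4.** For $M=2$, take one group and let $D$ be $1+\cos\psi$ times the block diagonal part of $H$. Then $\kappa=\cot^2(\psi/2)$, and $\lceil(2/\psi)\log(2/\varepsilon)\rceil$ rounds reduce the gap to the fraction $\varepsilon$. For $\varepsilon\le1/2$, every safe protocol needs at least $\pi/(4\psi)$ rounds in the worst case. A central agent thus saves at most a factor $O(\log(1/\varepsilon))$. For $M>2$ we do not claim that (5.1) is near-optimal on every plant.

## 6. Coupled constraints

Let the feasible set now be $\mathcal U\cap\mathcal C$, with $\mathcal C$ closed and convex. The optimum and the gap refer to this set. Lemma 6 remains valid. The basic iteration of [1] can stall at a trajectory that no controller can improve alone, and [1, Section 5] avoids this by letting the controllers optimize over one another's coupled inputs. Under message loss, no safe remedy exists for such a warm start.

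**Theorem 17.** (a) *If no single controller can lower the cost of $\tilde{\mathbf u}$ by a feasible change of its own trajectory, then every safe protocol returns $\tilde{\mathbf u}$ in its loss-free run, whatever the number of rounds.*

(b) *Let $0<\mu\le1$ and $0<\varepsilon\le1/2$. There is a safe protocol with*
$$O\Big(\Big(\frac1\mu+\frac1\psi\Big)\log\frac{\pi}{\mu\psi\varepsilon}\Big)$$
*rounds whose loss-free output satisfies $\Gamma(\mathbf u)\le\varepsilon\Gamma(\tilde{\mathbf u})$ whenever $\tilde{\mathbf u}+\mu(\mathcal U-\mathcal U)\subseteq\mathcal C$.*

The proof is in the Appendix. Part (a) applies to nonoptimal points. For the cost $(u_1-1)^2+(u_2-1)^2$ on $[-1,1]^2$ with the shared resource $u_1+u_2\le1$, no safe protocol moves from $(1,0)$ toward the optimum $(\frac12,\frac12)$. We do not claim that the bound in (b) is sharp.

## 7. Example

Consider the high-purity distillation model of Skogestad et al. [16],
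$$y=\frac{1}{75s+1}G_0u,\qquad G_0=\begin{bmatrix}0.878&-0.864\\1.082&-1.096\end{bmatrix},$$
with reflux and boilup assigned to different controllers. Penalize $|y|^2$ and let the input penalty tend to zero. For any sample time and horizon, the limiting Hessian is a Kronecker product with factor $G_0'G_0$. Hence $\psi$ tends to the angle between the lines spanned by the columns of $G_0$, which is $0.014111$.

Table 1 evaluates our formulas at this angle. For the iteration of [1] with $w_1=w_2=\frac12$ and inactive constraints, an error along $(e_1,e_2)$ is multiplied by $\cos^2(\psi/2)$ in each round. This gives the first row.

**Table 1.** Loss-free rounds needed to reduce the gap to a given fraction.

| Protocol | 50% | 1% | 0 |
|---|---|---|---|
| Iteration of [1], slowest direction | ≈ 7000 | ≈ 46000 | never |
| Iteration (5.1), upper bound | 196 | 749 | – |
| Best safe protocol, exact worst case | 56 | 105 | 112 |

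By Corollary 10, a system that switches to the centralized solution in one round can multiply the gap by about 5000 when a message is lost. With ten rounds, the best achievable factor is about 51. The risk of exceeding the warm start's cost disappears only at 112 rounds.

## 8. Conclusion

For linear plants with quadratic costs and uncoupled constraints, the speed at which MPC can safely approach centralized performance over an unreliable network is set by the interaction angle. We determined this speed exactly for two subsystems, and up to a logarithmic number of rounds for any number. The limit comes from the controllers' inability to agree, so neither computation nor a coordinator on the same network removes it. For two subsystems, an accelerated cooperative iteration nearly attains it. Whether the logarithmic term in Theorem 14 is necessary, and whether local subproblems suffice to attain the order $1/\psi$ on every plant, remain open.

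## Appendix. Further proofs

**Proof of Lemma 4.** Let $\mathbf u(t)$ and $\tilde{\mathbf u}(t)$ be the selected trajectory and the warm start at sample $t$, and let $u(t)$ be the applied input. Feasibility follows by induction. With $W_t=V(x(t),\tilde{\mathbf u}(t))$, safety and Assumption 3 give $W_{t+1}\le W_t-\ell(x(t),u(t))$. Summation proves the cost bound, and $Q>0$ gives $x(t)\to0$.

Under the additional hypothesis, for some $\eta_1>0$,
$$W_t-W_{t+1}\ge\eta_1\big(|x(t)|^2+|u(t)|^2+|\mathbf u(t)-\tilde{\mathbf u}(t)|^2\big).$$
Entry $j$ of $\tilde{\mathbf u}(t)$ differs from $u(t+j)$ by at most $\sum_{s=t}^{t+j}|\mathbf u(s)-\tilde{\mathbf u}(s)|$. Since $V$ is a quadratic form, it follows that $W_t\le K_1(W_t-W_{t+N})$ for a constant $K_1>1$. Thus $W_{t+N}\le(1-1/K_1)W_t$. The bound on $x(t)$ follows from $W_t\ge\frac12x(t)'Qx(t)$. □

**Proof of Proposition 11.** Let $c=\cos\psi$ and $\rho=(1-c)/2$. Choose a symmetric invertible $G$ with
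$$2G^2+\rho I=H=\begin{bmatrix}1&-c\\-c&1\end{bmatrix}.$$
Subsystem $i$ has state $(w_i,z_i)\in\mathbb R^2\times\mathbb R^2$, input $u_i\in[-1,1]$, dynamics $w_i^+=0$ and $z_i^+=w_i+Gu$, and stage cost $\frac12(|z_i|^2+\rho u_i^2)$. With $P_f=Q$, the Hessian for any horizon consists of copies of $H$, so the angle is $\psi$. For $z(0)=0$,
$$\mathcal J\ge\mathcal J_0+u(0)'G(w_1+w_2)+\tfrac12|u(0)|_H^2, \tag{A.1}$$
with equality if all later inputs vanish.

If $w_1+w_2=0$, the requirement $\mathcal J\le\mathcal J_0$ forces $u(0)=0$. A controller that has received nothing cannot distinguish its situation from a total outage with such an initial state, so it applies zero. The first sample is therefore a safe protocol for the right side of (A.1) with zero warm start. Take $w_2=0$ and $w_1=\epsilon G^{-1}Hd^\circ$, with $d^\circ=(1,c)$ and $0<\epsilon<1$. The optimal first input is $-\epsilon d^\circ$, and Lemma 7 applies. □

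**Proof of Proposition 15.** Extend input perturbations by zero beyond the horizon. By the choice of $P_f$ and Parseval's identity, their $H$ inner product is the mean over $\omega$ of the $\Phi(\omega)$ inner product of their Fourier transforms. Applying Definition 1 at each frequency, and then the Cauchy–Schwarz inequality, gives $\cos\psi\le\max_\omega\cos\psi(\omega)$.

For the converse, complex vectors may be used in Definition 1, since for each bipartition the maximum is a singular value of a real matrix. For trajectories $N^{-1/2}e^{j\omega k}v$ and $N^{-1/2}e^{j\omega k}\hat v$, the $H$ inner product is a Fejér mean of the continuous function $v^*\Phi\hat v$. It converges to $v^*\Phi(\omega)\hat v$. Choosing the extremal $\omega$, $v$ and $\hat v$ proves the limit. □

**Proof of Theorem 17.** (a) Consider a step from $\tilde{\mathbf u}$ that is safe at level $\Gamma(\tilde{\mathbf u})$. The mixture changing only block $i$ is feasible and no costlier than $\tilde{\mathbf u}$. By the hypothesis and strict convexity, it equals $\tilde{\mathbf u}$. This holds for all $i$, so the sequence of Lemma 6 is constant.

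(b) Keep the warm start if it is optimal or lacks the stated margin. Otherwise let $E=\Gamma(\tilde{\mathbf u})$. Apply Lemma 12 to the problem without $\mathcal C$, whose gap is at least $E$, and take the fraction $\mu/2$ of the resulting step. By convexity and the margin, this step is safe for the coupled problem. Its endpoint $\mathbf v$ satisfies
$$\Gamma(\mathbf v)\le(1-\xi)E,\qquad \xi=\mu\sigma^4/32,\qquad \mathbf v+\tfrac\mu2(\mathcal U-\mathcal U)\subseteq\mathcal C .$$

Put $d=\mathbf u^\star-\mathbf v$, $\mathbf v(s)=\mathbf v+sd$ for $0\le s\le1$, and $h=\min\{\mu/2,\sigma\}$. The trajectories
$$\mathbf z_S=\mathbf v(s)+h(1-s)P_Sd=s\mathbf u^\star+(1-s)(\mathbf v+hP_Sd)$$
are feasible, so their gaps are nonnegative. Using (2.2) and $|d|_H^2\le2E$,
$$\Gamma(\mathbf z_S)+\Gamma(\mathbf z_{S^c})=\Gamma(\mathbf v(s))+\Gamma\big(\mathbf v(s+h(1-s))\big)-h^2(1-s)^2(P_Sd)'HP_{S^c}d\le4E .$$
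Let $\theta=\max\{s,\xi\}/4$. Then $\Gamma(\mathbf v(s))\le(1-s)(1-\xi)E\le(1-4\theta)E$, so $(1-\theta)\mathbf v(s)+\theta\mathbf z_S$ has gap at most $E$. These points are the mixtures for the step
$$s\ \mapsto\ s+\tfrac h4(1-s)\max\{s,\xi\},$$
which is therefore safe. Starting from zero, $s$ reaches $1/2$ in $O(h^{-1}\log(1/\xi))$ steps and $1-\varepsilon$ in $O(h^{-1}\log(1/\varepsilon))$ more. Lemma 6 completes the proof. □
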